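# Double Star Inequalities for the k-Edge Connected Subgraph Problem: Facets, Lifting, and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we generalize the odd path inequalities of Bendali, Diarrassouba, Mahjoub, Didi Biha, and Mailfert for the $k$-edge connected subgraph polytope, $k\ge2$. The path is replaced by any graph with node demands whose minimum edge covers all avoid a prescribed cut. In $(k+1)$-edge connected graphs, we give a polynomially testable necessary condition for the resulting inequality to define a facet. The condition is also sufficient when the edges of coefficient zero satisfy connectivity assumptions weaker than those used for odd paths. All sequential lifting coefficients are then computable in polynomial time. For odd path inequalities, we obtain a polynomial facet test without these assumptions. For every fixed $k$, we show that separating lifted odd path inequalities is NP-hard. Nevertheless, for fixed $k$, a violated valid inequality can be found in polynomial time whenever a point violates one of our inequalities, lifted or not, whose sets of positive demand are single nodes.

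**Keywords:** $k$-edge connected graph; polytope; facet; edge cover; lifting; separation

## 1. INTRODUCTION

A communication network withstands any $k-1$ link failures exactly when its graph is $k$-edge connected. Designing such a network at least cost leads to the *$k$-edge connected subgraph problem* ($k$ECSP). Its input is a graph $G=(V,E)$ with edge weights. A *solution* is a set $S\subseteq E$ such that $(V,S)$ is $k$-edge connected, and a solution of minimum weight is sought. We assume $k\ge2$ throughout, so the problem is NP-hard.

Let $k\mathrm{ECSP}(G)$ be the convex hull of the incidence vectors $x^S$ of the solutions. These vectors are the integer points of the polytope $P(G,k)$ given by

$$0\le x(e)\le1\quad(e\in E),\qquad x(\delta(W))\ge k\quad(\emptyset\ne W\subsetneq V).$$

In [10], Grötschel and Monma study the dimension and basic facets of a more general polytope. Mahjoub [11] introduces the $F$-partition inequalities for $k=2$. Chopra [3] treats outerplanar graphs when edges may be repeated, and Didi Biha and Mahjoub [6] describe $k\mathrm{ECSP}(G)$ for series-parallel graphs.

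The work closest to ours is that of Bendali et al. [1], who introduce the *odd path inequalities*. They give some necessary conditions and some sufficient conditions for these to define facets [1, Theorems 2.2 and 2.3]. They also lift them, but leave certain coefficients undetermined between 1 and 2 and regard their computation as hard. They separate the inequalities by a heuristic in which the sets along the path are single nodes of a contracted graph. We know of no later strengthening of these results.

In this article, we replace the path by a general graph with node demands, which gives the *double star inequalities*. We prove the following, where $G$ is $(k+1)$-edge connected in items 1–3.

1. A double star inequality defines a facet only if an associated *exchange graph* is connected. For *solid* configurations, defined in Section 2.1, this condition is necessary and sufficient (Theorem 2.3). Theorem 2.3 of [1] is a special case.
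2. For an arbitrary odd path configuration, one can decide in polynomial time whether its inequality defines a facet (Theorem 2.5).
3. For the facets given by solid configurations, all sequential lifting coefficients are computable in polynomial time. This includes those left open in [1] (Theorem 2.6).
4. Separating lifted odd path inequalities is NP-hard for every fixed $k$ (Theorem 3.1).
5. For fixed $k$, there is a polynomial algorithm that cuts off every point violating a double star inequality, or one of the liftings in item 3, whose sets of positive demand are single nodes (Theorem 3.2). The configuration need not be known. The inequality returned is valid but may lie outside the class.

The exchange graph is a version of the critical graph of set covering, whose connectivity is a classical sufficient condition for rank facets; see Sassano [14] and Cornuéjols and Sassano [4]. The main point of item 1 is that here it is also necessary. For demands at most one, the underlying problem is a tree augmentation problem, and some of our inequalities coincide with $F$-partition inequalities or with the odd-cut inequalities of Fiorini et al. [8].

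Section 2 deals with facets and lifting, and Section 3 with separation. Section 4 lists open questions. Two proofs are deferred to appendices.

We end this section with notation. Graphs are loopless and may have parallel edges. We write $[U,U']$ for the set of edges between disjoint node sets, $\delta(U)=[U,V\setminus U]$, and $\delta(\pi)$ for the set of edges between different members of a partition $\pi$. For an edge set $D$, $d_D(v)$ is the number of its edges at $v$, and $D+e$, $D-e$ stand for $D\cup\{e\}$, $D\setminus\{e\}$. Symmetric difference is denoted by $\triangle$. Given integer demands $b(v)$, a *cover* is an edge set $D$ with $d_D\ge b$. A minimum weight cover can be found in polynomial time [15, Chapter 34]. By trying each edge of a given set in turn, so can a minimum weight cover meeting that set.

## 2. FACETS OF kECSP(G)

In this section, $G$ is $(k+1)$-edge connected. Then $E$ and all sets $E-e$ are solutions, so $k\mathrm{ECSP}(G)$ is full dimensional.

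We start with a standard lemma. A *trail* is a walk without repeated edges. Given an edge set $M$, a trail is *alternating* if its edges are alternately in and outside $M$. A *circuit* is a closed alternating trail of even length.

**Lemma 2.1.** *For edge sets $M$ and $D$, the set $M\triangle D$ has a partition into alternating trails with the following properties.*

1. *For each trail $P$ and node $v$, $d_{M\triangle P}(v)$ lies between $d_M(v)$ and $d_D(v)$.*
2. *The trails other than circuits have in total $|d_D(v)-d_M(v)|$ ends at $v$. The corresponding end edges are in $M$ if $d_M(v)>d_D(v)$, and outside $M$ otherwise.*

**Proof.** At each node, form as many disjoint pairs as possible of an edge of $M\setminus D$ and an edge of $D\setminus M$. Following the pairs gives the trails. ∎

### 2.1. Double Star Inequalities

A *double star configuration* consists of a partition $\pi=(W_1,W_2,V_1,\dots,V_q)$ of $V$, a map $\sigma:\{1,\dots,q\}\to\{1,2\}$, and edge sets

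$$F_0\subseteq[W_1,W_2]\ \text{ with }\ |F_0|\le k-1,\qquad F_i\subseteq[V_i,W_{\sigma(i)}]\quad(i=1,\dots,q).$$

Let

$$C=\delta(\pi)\setminus\bigcup_{i=0}^qF_i,\qquad \Gamma=E\setminus C,\qquad W=W_1\cup\bigcup_{\sigma(i)=1}V_i,\qquad R=C\cap\delta(W).$$

Since $\delta(W)=F_0\cup R$, the set $R$ is nonempty. Let $H$ be obtained from $(V,C)$ by contracting the members of $\pi$ to nodes $w_1,w_2,v_1,\dots,v_q$. Give these nodes the demands

$$b(w_1)=b(w_2)=0,\qquad b(v_i)=\max\{0,k-|F_i|\}.$$

Let $\rho$ be the minimum cardinality of a cover of $H$. The configuration is *blocked* if $\rho\ge1$ and no cover of cardinality $\rho$ meets $R$. The *double star inequality* of a blocked configuration is

$$x(C)\ge\rho+1.\tag{2.1}$$

In the rest of this subsection, the configuration is blocked.

**Theorem 2.1.** *Every point of $k\mathrm{ECSP}(G)$ satisfies (2.1).*

**Proof.** If $S$ is a solution, the cut inequalities for $V_1,\dots,V_q$ and $W$ show that $S\cap C$ is a cover meeting $R$. ∎

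A cover is *tight* if it has $\rho+1$ edges and meets $R$. The *exchange graph* $\Lambda$ has node set $C$. Two elements $e,f$ are adjacent in $\Lambda$ if $D\triangle D'=\{e,f\}$ for some tight covers $D,D'$.

Adjacency can be tested in polynomial time. Lower the demand by one at each common end of $e$ and $f$, and ask for a cover in $C\setminus\{e,f\}$ with at most $\rho$ edges, which must meet $R$ unless $e,f\in R$. Whether a configuration is blocked can also be tested by minimum cover computations.

We next derive a necessary condition for (2.1) to define a facet. Fix a minimum cover $M$. For each $r\in R$ the cover $M+r$ is tight, so $R$ is a clique of $\Lambda$. A node $v$ has *surplus* if $d_M(v)>b(v)$. An alternating trail, traversed in a given direction, is *rooted* if either its first edge is in $R$, or it starts with an edge of $M$ at a node with surplus.

**Lemma 2.2.**

(a) *If a rooted trail $Q$ ends at $u$ with an edge of $M$, then the edges of $\delta_H(u)\setminus(M\triangle Q)$ are pairwise adjacent in $\Lambda$. In particular, on any rooted trail, each edge of $M$ is adjacent in $\Lambda$ to its successor.*

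(b) *Let $D$ be tight. The partition of Lemma 2.1 has one trail $P_D$ that contains $D\cap R$ and whose two end edges are outside $M$. Every other trail avoids $R$ and is either a circuit or, suitably directed, a rooted trail of even length starting in $M$.*

**Proof.** (a) The set $D=M\triangle Q$ meets all demands, except that it may lack one edge at $u$. Hence $D+e$ is a cover for every $e\in\delta_H(u)\setminus D$. If $Q$ starts in $R$, then $|D|=\rho$ and all these covers are tight. Otherwise $|D|=\rho-1$, so they are minimum covers, and adding one fixed $r\in R$ makes all of them tight. This proves the first statement. The second follows by applying it to initial segments.

(b) For each trail $P$ of the partition, $M\triangle P$ is a cover. The integers $|P\setminus M|-|P\cap M|$ are therefore nonnegative, and they sum to 1. Let $P_D$ be the trail with value 1. Every other trail $P$ has even length, and it avoids $R$ because $M\triangle P$ is a minimum cover. If it is not a circuit, it has an end edge in $M$ at a node $v$ with $d_M(v)>d_D(v)\ge b(v)$. ∎

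**Theorem 2.2.** *If (2.1) defines a facet of $k\mathrm{ECSP}(G)$, then $\Lambda$ is connected.*

**Proof.** Let $X\subseteq C$ be the component of $\Lambda$ containing $R$. For a trail $P$, put

$$g(P)=|(P\setminus M)\cap X|-|P\cap M\cap X|.$$

**Claim.** *Every circuit $Z$ satisfies $g(Z)=0$.*

**Proof.** As $M\triangle Z$ is a minimum cover, $Z$ avoids $R$. If a node of $Z$ has surplus, we can traverse $Z$ from that node as a rooted trail starting in $M$. Lemma 2.2(a) then gives $g(Z)=0$. So assume that no node of $Z$ has surplus. We may also assume that $Z$ meets $X$.

Let $Y$ be the set of nodes $y$ such that $d_D(y)>b(y)$ for some tight cover $D$. The covers $M+r$ show that the ends of all edges of $R$ are in $Y$. If an edge $e$ has no end in $Y$, then its ends have the same degrees in all tight covers, so every neighbor of $e$ in $\Lambda$ is parallel to $e$ in $H$. The component of such an edge cannot contain $R$. Thus every edge of $X$ has an end in $Y$, and $Z$ has a node $y\in Y$.

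Take a tight cover $D$ with $d_D(y)>b(y)=d_M(y)$. Some trail in the partition of $M\triangle D$ ends at $y$ with an edge outside $M$. By Lemma 2.2(b), this trail, or its part from an edge of $R$ to $y$, is a rooted trail ending at $y$. Let $Q$ be the shortest nonempty initial segment of this rooted trail that ends at a node $u$ of $Z$.

The first edge of $Q$ is in $R$ or starts at a node with surplus, and each later edge starts outside $Z$. Hence $Q$ and $Z$ have no common edge. Traverse $Z$ from $u$ as $z_1,\dots,z_{2l}$ so that the concatenation $QZ$ is alternating. Then $QZ$ is rooted. Let $h$ be the last edge of $Q$.

CASE 1. $h\notin M$. By Lemma 2.2(a), $z_{2j-1}$ and $z_{2j}$ are adjacent in $\Lambda$ for all $j$.

CASE 2. $h\in M$. Now $h$ is adjacent to $z_1$, and $z_{2j}$ is adjacent to $z_{2j+1}$ for $j<l$. Lemma 2.2(a), applied to the whole of $QZ$, shows that $z_{2l}$ is adjacent to $h$. So $z_{2l}$ and $z_1$ lie in the same component.

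In both cases $Z$ splits into pairs, each consisting of an edge in $M$ and an edge outside $M$ from the same component. Thus $g(Z)=0$. ∎

Now let $D$ be any tight cover, and choose $r\in D\cap R$. The two parts of $P_D$ that start with $r$ and run to the ends of $P_D$ are rooted. Pairing each of their edges in $M$ with its successor leaves only $r$, so $g(P_D)=1$. All other trails of the partition have $g=0$, by Lemma 2.2 and the claim. Hence $|D\cap X|=|M\cap X|+1$.

The face defined by (2.1) therefore satisfies $x(X)=|M\cap X|+1$. If it is a facet, this equation is a multiple of $x(C)=\rho+1$, and so $X=C$. ∎

We turn to sufficiency. A configuration is *solid* if

1. any two nodes in the same member of $\pi$ are joined by $k+1$ edge-disjoint paths in $(V,\Gamma)$;
2. $|F_0|=k-1$, and $|F_i|\ge k/2$ for $i=1,\dots,q$.

Condition 1 holds in particular when the members of $\pi$ are single nodes or induce $(k+1)$-edge connected subgraphs, as in [1]. Condition 2 allows all demands from 0 to $\lfloor k/2\rfloor$.

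**Lemma 2.3.** *Let the configuration be solid, and let $D$ be a set of edges on $V$, disjoint from $\Gamma$ but not necessarily contained in $E$. Then $(V,\Gamma\cup D)$ is $k$-edge connected if and only if $D$ has at least $b(v_i)$ edges leaving each $V_i$ and at least one edge leaving $W$.*

**Proof.** A cut that splits a member of $\pi$ has at least $k+1$ edges of $\Gamma$. Any other cut either contains two of the sets $F_0,\dots,F_q$, and hence at least $k$ edges of $\Gamma$, or is one of $\delta(W),\delta(V_1),\dots,\delta(V_q)$. ∎

**Theorem 2.3.** *For a solid blocked configuration, (2.1) defines a facet of $k\mathrm{ECSP}(G)$ if and only if $\Lambda$ is connected.*

**Proof.** By Theorem 2.2, only sufficiency remains. Suppose that $\Lambda$ is connected. By Lemma 2.3, $\Gamma\cup D$ is a solution on the face defined by (2.1) for every tight cover $D$.

**Claim.** *For each $f\in\Gamma$, there is a tight cover $D$ such that $(\Gamma-f)\cup D$ is a solution.*

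**Proof.** We need every cut containing $f$ to have at least $k+1$ edges of $\Gamma\cup D$. This holds for cuts that split a member of $\pi$, so we may assume that $f\in F_i$ for some $i\ge0$. Put $C_0=R$, $C_j=\delta_H(v_j)$ for $j\ge1$, and $\beta=k-|F_i|$. Note that $\beta\le\rho$. We first show that some tight cover satisfies

$$|D\cap C_i|>\beta.\tag{2.2}$$

Otherwise $|D\cap C_i|=\beta$ for all tight $D$, so no edge of $\Lambda$ leaves $C_i$. As $G$ is $(k+1)$-edge connected, $|C_i|\ge\beta+1\ge1$. Thus $C_i=C$ and $\beta=\rho+1$, a contradiction.

Take a tight $D$ satisfying (2.2), and consider a cut containing $f$ that splits no member of $\pi$. If it contains only $F_i$ among $F_0,\dots,F_q$, it has enough edges by (2.2). If it contains three of these sets, it has at least $3k/2\ge k+1$ edges. In the remaining case, it equals $F_i\cup F_j\cup(C_i\triangle C_j)$ for some $j\ne i$. It then has enough edges unless

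$$|F_i|=|F_j|=k/2\quad\text{and}\quad D\cap C_i=D\cap C_j.\tag{2.3}$$

Suppose that (2.3) holds. By (2.2), $|D\cap C_i|>k/2\ge1$.

CASE 1. $i,j\ge1$. The edges of $D\cap C_i$ all join $v_i$ and $v_j$, so either all or none of them are in $R$. Deleting one of them from $D$ leaves a cover of size $\rho$ meeting $R$. So this case never occurs.

CASE 2. $\{i,j\}=\{0,l\}$ with $l\ge1$. Then $k-1=k/2$, so $k=2$, all demands are at most 1, and $b(v_l)=1$. The trail $P_D$ has at least two edges of $R$, all incident with $v_l$. Let $P$ be a subtrail whose first and last edges are distinct edges $r_1=v_lu_1$ and $r_2=v_lu_2$ of $R$, and which has no other edge of $R$. Then $D'=M\triangle P$ is tight, $D'\cap R=\{r_1,r_2\}$, and $D'$ satisfies (2.2).

For $h=1,2$, the set $D'-r_h$ has size $\rho$ and meets $R$, so it is not a cover. Hence $d_{D'}(u_h)=b(u_h)=1$. At an end of $P$, the degree in $D'$ exceeds the demand. Both ends of $P$ are therefore $v_l$, and $d_{D'}(v_l)\ge3$. It follows that no node of $H$ is incident in $D'$ with exactly the edges $r_1,r_2$. Together with Case 1, this shows that $D'$ satisfies (2.3) for no index $j$. So $D'$ is the required cover. ∎

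Let $cx=\gamma$ be an equation satisfied by the face. The claim gives $c(f)=0$ for all $f\in\Gamma$. Adjacent elements of $\Lambda$ have equal coefficients, so $c$ is constant on $C$. The equation is thus a multiple of $x(C)=\rho+1$, and the face is a facet. ∎

If a solid configuration with $\rho\ge1$ is not blocked, Lemma 2.3 shows that the minimum of $x(C)$ over $k\mathrm{ECSP}(G)$ is $\rho$. So, for solid configurations with $\rho\ge1$, Theorem 2.3 identifies every facet $x(C)\ge\alpha$ that is not already valid for all covers.

The criterion takes a simpler form when the minimum covers are perfect matchings.

**Corollary 2.1.** *Consider a solid blocked configuration with $b\le1$, and let $T=\{v:b(v)=1\}$. Suppose that $H[T]$ has a perfect matching $M$. Let $T^*$ be the set of final nodes of the alternating trails that start with an edge of $R$ and end with an edge of $M$. Then $x(C)\ge|T|/2+1$ defines a facet if and only if the hypergraph on $C$ with hyperedges $R$ and $\delta_H(u)$, $u\in T^*$, is connected.*

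**Proof.** A trail $Q$ witnessing $u\in T^*$ is not closed, since circuits avoid $R$. So $M\triangle Q$ has no edge at $u$, and by Lemma 2.2(a) every hyperedge is a clique of $\Lambda$.

It remains to show that no edge $ef$ of $\Lambda$ leaves the component of the hypergraph containing $R$. This is clear if $e,f\in R$. It is also clear if $e,f$ are parallel in $H$, as they then belong to the same hyperedges.

Otherwise, let $D+e$ and $D+f$ be tight, with $|D|=\rho$. Then $D$ meets $R$, so it is not a cover. It misses exactly one node $u\in T$, the common end of $e$ and $f$. As $|D|=|M|$, the partition of $M\triangle D$ has exactly one trail that is not a circuit. This trail contains $D\cap R$ and ends at $u$ with an edge of $M$. Hence $u\in T^*$, and $e,f$ lie in a common hyperedge. ∎

In particular, the hypergraph is connected if

$$\text{every node of }T\text{ is incident with }R,\text{ and every edge of }C\setminus R\text{ has an end in }T.\tag{2.4}$$

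Indeed, then $T^*=T$ and every hyperedge meets $R$.

For an example, take any two graphs $H_1,H_2$ with perfect matchings. Attach each node of $H_j$ to $w_j$, and $w_1$ to $w_2$, by $k-1$ edges of $\Gamma$. Let $C$ consist of the edges of $H_1$ and $H_2$, one edge from each node of $H_j$ to $w_{3-j}$, and any set of edges between $H_1$ and $H_2$ that creates no new perfect matching. By (2.4), this always gives a facet.

Larger demands occur as well. For $k\ge4$, let $H_1,H_2$ be triangles joined by one edge, and attach their nodes by $k-2$ edges instead of $k-1$. The six triangle edges form the only minimum cover, and Lemma 2.2(a) makes each of them adjacent to an edge of $R$. Thus $x(C)\ge7$ defines a facet.

### 2.2. Odd Path Inequalities

In our notation, an *odd path configuration* [1] has $q=2p$ with $p\ge2$, and $\sigma(i)=1$ exactly when $i\equiv0,1\pmod4$. Moreover,

- $F_0=[W_1,W_2]$ and $F_i=[V_i,W_{\sigma(i)}]$ for all $i\ge1$;
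- $|F_i|=k-1$ for the *inner* sets $V_2,\dots,V_{2p-1}$;
- $C=E_1\cup\dots\cup E_{2p-1}$, where $E_i=[V_i,V_{i+1}]$.

Thus $R$ is the union of the sets $E_i$ with $i$ odd. The *odd path inequality* is

$$x(C)\ge p.\tag{2.5}$$

For $1\le s\le t\le p$, a set $D\subseteq C$ has *type* $(s,t)$ if it consists of one edge from each $E_{2j-1}$ with $s\le j\le t$, and one edge from each $E_{2j}$ with $1\le j<s$ or $t\le j<p$.

**Lemma 2.4.** *If $S$ is a solution with $|S\cap C|=p$, then $S\cap C$ has some type $(s,t)$.*

**Proof.** Put $c_i=|S\cap E_i|$. The cut inequalities give $c_{i-1}+c_i\ge1$ for $2\le i\le2p-1$, and $c_i\ge1$ for some odd $i$. Let $2s-1$ and $2t-1$ be the first and last such odd indices. For $h\in\{s,t\}$,

$$|S\cap C|=\sum_{j=1}^{h-1}(c_{2j-1}+c_{2j})+c_{2h-1}+\sum_{j=h}^{p-1}(c_{2j}+c_{2j+1}).\tag{2.6}$$

Each of these $p$ terms is at least 1, and hence equals 1. These equations determine all $c_i$ as stated. ∎

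**Theorem 2.4.** *If (2.5) defines a facet, then*

(a) *$E_i\ne\emptyset$ for $i=1,\dots,2p-1$;*

(b) *$|F_0|=k-1$, $|F_1|\ge k$, and $|F_{2p}|\ge k$.*

*If condition 1 in the definition of solidity holds, then* (a) *and* (b) *are also sufficient.*

**Proof.** Suppose that (2.5) defines a facet, and let $V_i$ be inner. Some solution on the facet violates the equation $x(E_{i-1})+x(E_i)=1$. Its type satisfies $i\in\{2s-1,2t\}$, and it meets both $E_{i-1}$ and $E_i$. This gives (a), which also appears in [1, Theorem 2.2].

For $i=2$, the type is $(1,1)$. This solution has one edge in $R$ and none in $E_{2p-1}$, so $|F_0|=k-1$ and $|F_{2p}|\ge k$. For $i=3$, we have $s=2$, so the solution avoids $E_1$ and $|F_1|\ge k$.

Conversely, under the stated conditions the configuration is solid, and $T$ consists of the inner nodes. The graph $H[T]$ has perfect matchings, and they use only sets $E_i$ with $i$ even. So the configuration is blocked with $\rho=p-1$, and (2.4) holds. ∎

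Without condition 1, an exact test is still available.

**Theorem 2.5.** *Given any odd path configuration in a $(k+1)$-edge connected graph $G$, one can decide in polynomial time whether (2.5) defines a facet of $k\mathrm{ECSP}(G)$.*

**Proof.** See Appendix A. ∎

### 2.3. Lifting Procedure for Double Star Inequalities

Consider a solid blocked configuration with $\Lambda$ connected, and write (2.1) as $ax\ge\rho+1$. Add new edges $e_1,\dots,e_m$ to $G$ in this order, and let $G_j$ be the graph after $j$ additions. Sequential lifting sets $a(e_j)=\rho+1-\gamma_j$, where

$$\gamma_j=\min\{a(S):S\subseteq E(G_{j-1}),\ S+e_j\text{ is a solution in }G_j\}.$$

The resulting *lifted double star inequality* defines a facet of $k\mathrm{ECSP}(G_m)$; see [12] and [1, Lemma 2.4]. The *lifted odd path inequalities* of [1] are obtained in this way. They start from odd path configurations that satisfy (a) and (b) with $|F_1|=|F_{2p}|=k$, and whose members are single nodes or induce $(k+1)$-edge connected subgraphs.

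**Theorem 2.6.** *Consider a solid blocked configuration with $\Lambda$ connected, and any sequence of new edges.*

(a) *The lifting coefficients are nonnegative integers and can be computed in polynomial time.*

(b) *For an odd path configuration, every new edge leaving $W$ or an inner set has coefficient at least 1. If $e_j$ joins two inner sets, then $a(e_j)\in\{1,2\}$. The value is 2 exactly when $e_j$ and some edges of $G_{j-1}$ of coefficient 1 form a perfect matching of the inner sets with an edge leaving $W$.*

**Proof.** (a) Any solution on the original facet shows that $\gamma_j\le\rho+1$. As $a$ vanishes on $\Gamma$, we may require $\Gamma\subseteq S$ in the definition of $\gamma_j$. By Lemma 2.3, computing $\gamma_j$ is then a minimum weight cover problem on the edges outside $\Gamma$. The demand is lowered by one at each $V_i$ that $e_j$ leaves, and the cover must meet $\delta(W)$ unless $e_j$ leaves $W$.

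(b) Let $M$ be a perfect matching of $H[T]$. If $e_j$ leaves $W$, then $\Gamma\cup M$ shows that $\gamma_j\le p-1$. If $e_j$ leaves an inner set $V_i$, replace the edge of $M$ at $v_i$ by an edge of $R$ at its other end. This again gives $\gamma_j\le p-1$.

Now let $e_j$ join two inner sets. Covering the other $2p-4$ inner sets takes at least $p-2$ edges outside $\Gamma$, each of coefficient at least 1. So $\gamma_j\ge p-2$. All edges of $\delta(W)\setminus F_0$ have positive coefficients. By Lemma 2.3, equality therefore holds exactly when the stated matching exists. ∎

Part (b) determines the coefficient $\lambda$ in [1, Theorem 2.4].

## 3. SEPARATION

In this section, $G$ need only be $k$-edge connected. An inequality $ax\ge\alpha$ with integer data is a *cover-cut inequality* if there are a cut $\delta(W)$ and a set $B\subseteq\delta(W)$ such that

1. $|B|\le k-1$ and $a$ vanishes on $B$;
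2. every $S\subseteq E$ with $d_S\ge k$ satisfies $a(S)\ge\alpha-1$, and satisfies $a(S)\ge\alpha$ if it meets $\delta(W)\setminus B$.

Such an inequality is valid, since every solution meets $\delta(W)\setminus B$.

Suppose that all sets $V_i$ of positive demand in a configuration are single nodes. Then (2.1) is a cover-cut inequality with $B=F_0$, and so is (2.5), by (2.6).

The same is true of the liftings in Section 2.3. Indeed, let $d_S\ge k$. If $S$ meets $\delta(W)\setminus F_0$, then $S\cup\Gamma$ is a solution by Lemma 2.3, so $a(S)\ge\rho+1$. Otherwise, adding an edge of $R$ raises the weight by 1 and leads to the first case, so $a(S)\ge\rho$.

**Theorem 3.1.** *For every fixed $k\ge2$, it is NP-hard to decide whether a given point of $P(G,k)$ violates a lifted odd path inequality. This remains true if the inner sets must be single nodes, and it also holds for cover-cut inequalities.*

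**Proof.** See Appendix B. ∎

The situation changes if any valid inequality may be returned.

**Theorem 3.2.** *For every fixed $k\ge2$, there is a polynomial algorithm that, given $G$ and $\bar x\in\mathbb Q^E$, either finds an inequality valid for $k\mathrm{ECSP}(G)$ and violated by $\bar x$, or correctly states that $\bar x$ satisfies all cover-cut inequalities.*

The algorithm can also be run after contracting any prescribed disjoint node sets, which is the setting of the heuristic in [1].

The idea is to list a few covers, one of which must minimize the unknown left-hand side, and then to find the coefficients by linear programming. Working from a fixed integer point is reminiscent of primal separation [7], although our point violates the inequality sought. We use two known results.

- **Cunningham and Geelen [5].** Let $T_1,T_2$ be disjoint stable sets of equal size in a graph with rational edge weights. A *perfect path-matching* consists of $|T_1|$ node-disjoint paths from $T_1$ to $T_2$ and a perfect matching of the remaining nodes. Its weight counts path edges once and matching edges twice. In polynomial time, one can find such an object of minimum weight or decide that none exists.
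- **Grötschel, Lovász, and Schrijver [9, Chapter 6].** For polyhedra defined by rational inequalities of polynomially bounded encoding length, separation and linear optimization are polynomially equivalent. When they are polynomial for a polytope, any rational point of it can be written as a convex combination of vertices in polynomial time.

Fix $B\subseteq E$ with $|B|\le k-1$, and put $E'=E\setminus B$ and $b(v)=k-d_B(v)$. In the rest of this section, covers are subsets of $E'$ meeting these demands. Fix a cover $D_0$.

We build a simple graph $\hat G$ by a variant of Tutte's construction [16]. For each $v\in V$, it has a node set $K_v$ made up as follows.

- There is an *outer* node $v_e$ for each $e\in E'$ incident with $v$.
- There are $d_{E'}(v)-b(v)$ *core* nodes, joined to each other and to all outer nodes of $K_v$.
- There is a *port* $p_v$. If $d_{D_0}(v)-b(v)$ is odd, it is joined to all core nodes of $K_v$. Otherwise $K_v$ has one more node, joined to $p_v$ and to all core nodes of $K_v$.

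For each $e=uv\in E'$, add the edge $u_ev_e$ and identify it with $e$. Finally, join every two ports by an edge, called a *jump*. A vector $a\in\mathbb R^{E'}$ is extended by zero to the other edges of $\hat G$.

If $N$ is a perfect matching of $\hat G$, then $N\cap E'$ is a cover, because the outer nodes not matched by $E'$ are matched to core nodes. Conversely, let $D$ be a cover. After the unused outer nodes of $K_v$ are matched, $d_D(v)-b(v)$ core nodes remain. The matching can be completed inside $K_v$, leaving only the port exposed when $d_D(v)\not\equiv d_{D_0}(v)\pmod2$, and no node exposed otherwise. The number of exposed ports is even, so jumps complete $D$ to a perfect matching. In particular, we can fix a perfect matching $N_0$ without jumps such that $N_0\cap E'=D_0$.

**Lemma 3.1.** *Every cover $D$ equals $N\cap E'$ for a perfect matching $N$ such that each cycle of $N\triangle N_0$ has at most one jump.*

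**Proof.** Extend $D$ as above, but do not yet add jumps. The symmetric difference with $N_0$ consists of cycles and of paths that pair up the exposed ports. Join the two ends of each path by a jump. ∎

For distinct $u,v\in V$, a *$uv$-pair* is a pair $(N_1,N_2)$ of perfect matchings such that $N_1\cup N_2$ has at most one jump, and $N_1\triangle N_2$ is a single cycle meeting both $K_u$ and $K_v$. Its *cost* is $a(N_1)+a(N_2)-2a(D_0)$.

**Lemma 3.2.** *For rational $a$, one can find a $uv$-pair of minimum cost, or decide that none exists, in polynomial time.*

**Proof.** Try every jump, deleting all the others. Then try every two node-disjoint edges $f,f'$ such that $f$ has an end in $K_u$ and $f'$ has an end in $K_v$. Delete $f,f'$, and let $T_1,T_2$ be their sets of ends.

Adding $f,f'$ to a perfect path-matching gives a cycle together with a perfect matching of the other nodes. The cycle is even, since $\hat G$ has an even number of nodes. Its two perfect matchings therefore yield a $uv$-pair. The value $a(N_1)+a(N_2)$ is the weight of the path-matching plus $a(f)+a(f')$.

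Every $uv$-pair arises in this way, because two distinct nodes on a cycle of length at least four belong to two disjoint edges of that cycle. The lemma now follows from [5]. ∎

Fix distinct $s,t\in V$. A *chain* is a sequence of distinct nodes $s=u_0,\dots,u_l=t$ in which each step $u_{i-1}u_i$ is assigned either an edge of $D_0$ joining these nodes, at cost zero, or a $u_{i-1}u_i$-pair. Its total cost is a linear function of $a$ with integer coefficients of absolute value at most $2|V|$. Let $\Pi=\Pi(B,D_0,s,t)$ be the polyhedron of all $a\in\mathbb R^{E'}$ such that

$$a(D)\ge a(D_0)\quad\text{for every cover }D,\tag{3.1}$$

$$\text{every chain has cost at least }1.\tag{3.2}$$

**Lemma 3.3.**

(a) *For every $a\in\Pi$, extended by zero on $B$, the inequality $ax\ge a(D_0)+1$ is valid for $k\mathrm{ECSP}(G)$.*

(b) *Let $ax\ge\alpha$ be a cover-cut inequality with sets $W$ and $B$. If $a(D_0)=\alpha-1$, $s\in W$, and $t\notin W$, then the restriction of $a$ to $E'$ is in $\Pi$.*

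(c) *Linear optimization over $\Pi$ takes polynomial time.*

**Proof.** (a) Let $S$ be a solution. Then $D=S\setminus B$ is a cover and $(V,D)$ is connected. Choose $N$ by Lemma 3.1, and let $Z_1,\dots,Z_m$ be the cycles of $N\triangle N_0$. The numbers $c_i=a(N_0\triangle Z_i)-a(N_0)$ are nonnegative by (3.1), and they sum to $a(D)-a(D_0)$.

Whenever $Z_i$ meets $K_u$ and $K_v$ with $u\ne v$, $(N_0,N_0\triangle Z_i)$ is a $uv$-pair of cost $c_i$. Each edge of $D\setminus D_0$ lies on some $Z_i$. An $s$–$t$ path in $D$ thus gives a chain using only these pairs and edges of $D_0$. Such a chain with the fewest steps uses each $Z_i$ at most once, since two uses would allow a shortcut. By (3.2), $1\le\sum_ic_i=a(S)-a(D_0)$.

(b) For every cover $D$, the set $D\cup B$ has all degrees at least $k$. Hence (3.1) holds, and $D_0$ has no edge in $\delta(W)$. Every chain therefore uses a $uv$-pair $(N_1,N_2)$ with $u\in W$ and $v\notin W$.

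The cycle of this pair has at least two edges leaving $\bigcup_{w\in W}K_w$. At most one of them is a jump, so one is in $\delta(W)\setminus B$. One of $N_1,N_2$ thus has weight at least $\alpha$, and the other has weight at least $\alpha-1$. This pair costs at least 1, and all other steps have nonnegative cost by (3.1).

(c) We separate (3.1) by a minimum weight cover computation. If (3.1) holds, all steps have nonnegative cost. Lemma 3.2 and a shortest path computation then separate (3.2). The statement follows from [9]. ∎

**Proof of Theorem 3.2.** For each of the $O(|E|^{k-1})$ sets $B$, let $\bar x'$ be the restriction of $\bar x$ to $E'$, and proceed as follows.

1. Test whether $\bar x'$ lies in the convex hull of the covers. If not, return a separating inequality. It is valid, because $S\setminus B$ is a cover for every solution $S$.
2. Otherwise, write $\bar x'$ as a convex combination of polynomially many covers.
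3. For each of these covers $D_0$ and all distinct $s,t$, minimize $a(\bar x'-x^{D_0})$ over $\Pi(B,D_0,s,t)$, if this set is nonempty. The objective is nonnegative by (3.1). If the minimum is less than 1, return $ax\ge a(D_0)+1$ for a minimizer $a$.

By [9] and Lemma 3.3, this takes polynomial time, and every inequality returned is valid and violated.

Suppose that $\bar x$ violates a cover-cut inequality $ax\ge\alpha$ with sets $W$ and $B$, and that the algorithm reaches step 2 for this $B$. Some cover $D_0$ in the combination has $a(D_0)<\alpha$. Since $a$ is integer, $a(D_0)=\alpha-1$. For $s\in W$ and $t\notin W$, Lemma 3.3(b) provides a point of $\Pi$ with objective value $a\bar x-\alpha+1<1$. So an inequality is returned. ∎

Using the ellipsoid method in the manner of Carr et al. [2], we can obtain the full strength of the class as a lower bound.

**Corollary 3.1.** *Fix $k$, and let $w$ be an integer weight vector. Let $z^*$ be the optimum of the $k$ECSP, and let $z$ be the minimum of $wx$ over the points of $P(G,k)$ that satisfy all cover-cut inequalities. An integer $\beta$ with $z\le\beta\le z^*$ can be computed in polynomial time.*

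**Proof.** For an integer $\beta$, run the algorithm of [9] for deciding whether $\{x\in k\mathrm{ECSP}(G):wx\le\beta\}$ is empty. Answer its separation queries by checking $wx\le\beta$, separating over $P(G,k)$, and applying Theorem 3.2. If some query yields no violated inequality, stop; then $z\le\beta$. Otherwise all answers are correct, and the run establishes either $z^*>\beta$ or $z\le z^*\le\beta$. Binary search finds $\beta$ for which both $z\le\beta$ and $z^*>\beta-1$ are established. ∎

## 4. CONCLUDING REMARKS

We have placed the odd path inequalities in a larger class and, for solid configurations, characterized its facets and computed their liftings. We have also shown that exact separation of the lifted inequalities is hard, while for fixed $k$ their violation can be exploited in polynomial time if the sets of positive demand are single nodes.

Several questions remain open. We do not know whether Theorem 3.2 extends to sets $V_i$ that are neither single nodes nor prescribed, or to $k$ as part of the input. For configurations that are not solid, we have an exact facet test only for odd paths. Finally, our separation algorithm uses the ellipsoid method and has not been implemented. A combinatorial version would be useful for Branch-and-Cut.

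## APPENDIX A. PROOF OF THEOREM 2.5

For $\Gamma'\subseteq\Gamma$, let $\mathcal D(\Gamma')$ be the family of sets $D\subseteq C$ such that $|D|=p$ and $\Gamma'\cup D$ is a solution. Then (2.5) defines a facet if and only if

1. the incidence vectors of $\mathcal D(\Gamma)$ have an affine hull of dimension $|C|-1$;
2. $\mathcal D(\Gamma-f)\ne\emptyset$ for every $f\in\Gamma$.

Indeed, adding edges of $\Gamma$ keeps a solution on the face. So if either condition fails, the face satisfies an equation that is not a multiple of $x(C)=p$. If both hold, an equation of the face has zero coefficients on $\Gamma$ by condition 2, and is then a multiple of $x(C)=p$ by condition 1.

We use the following standard fact. If $|\delta(U)|=k$ in a graph, then the graph is $k$-edge connected if and only if the two graphs obtained by contracting $U$ and its complement are. To see the nontrivial direction, note that a cut not crossing $\delta(U)$ survives in one of the contractions. For a crossing cut $\delta(U')$, submodularity gives

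$$|\delta(U')|+k\ge|\delta(U\cap U')|+|\delta(U\cup U')|\ge2k.$$

Let $\Gamma'$ be $\Gamma$ or some $\Gamma-f$. By Lemma 2.4, each $D\in\mathcal D(\Gamma')$ has a type $(s,t)$. Fix the type and the at most four edges of $D$ incident with $V_{2s-1}\cup V_{2t}$. There are polynomially many such choices.

Each remaining edge of $D$ is chosen from a prescribed set $E_i$. It joins two inner sets that no other edge of $D$ meets; call these sets *free*. If an edge of $\Gamma\setminus\Gamma'$ leaves a free set, no choice gives a solution. Otherwise exactly $k$ edges of $\Gamma'\cup D$ leave each free set.

Applying the fact repeatedly, $\Gamma'\cup D$ is a solution if and only if the following graphs are $k$-edge connected: the graph with all free sets contracted and, for each free set, the graph with its complement contracted. The first does not depend on the remaining choices, and each of the others depends on only one of them.

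Hence $\mathcal D(\Gamma')$ is a union of polynomially many Cartesian products, whose factors can be found by minimum cut computations. This decides condition 2. The affine hull of a nonempty product is spanned by one member and the members differing from it in one factor. So Gaussian elimination decides condition 1. ∎

## APPENDIX B. PROOF OF THEOREM 3.1

Perrot and Pham [13] show that the minimum feedback arc set problem is NP-hard for simple Eulerian digraphs. Let $(U,A)$ be such a digraph. We ask whether fewer than $\kappa$ arcs meet all its directed cycles. Partition $A$ into directed cycles $Z_1,\dots,Z_c$. We may assume $c<\kappa\le|A|$, since the answer is otherwise immediate.

The graph $G$ has nodes $w_1,w_2,y,z$, and four nodes $u_1,u_2,u_3,u_4$ for each $u\in U$. Its edges are of three kinds.

- The set $\Gamma$ has $k$ copies of $yw_1$ and of $zw_2$, and $k-1$ copies of $w_1w_2$ and of each of $u_1w_2$, $u_2w_2$, $u_3w_1$, $u_4w_1$.
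- The set $M$ consists of all edges $u_1u_2$ and $u_3u_4$.
- The other edges are $yu_1$, $u_2u_3$, $u_4z$ for all $u$, and $u_4v_1$ for all distinct $u,v\in U$.

Let $W=\{w_1,y\}\cup\{u_3,u_4:u\in U\}$ and $S_0=\Gamma\cup M$. The only cut with fewer than $k$ edges of $S_0$ is $\delta(W)$.

For a directed cycle $Z$, obtain $S_Z$ from $S_0$ by replacing $u_1u_2,u_3u_4$ with $u_2u_3,u_4v_1$ for each arc $(u,v)\in Z$. This preserves all degrees and adds edges to $\delta(W)$, so $S_Z$ is a solution as in Lemma 2.3. Define the convex combination

$$\bar x=\Big(1-\frac c\kappa\Big)x^{S_0}+\frac1\kappa\sum_{j=1}^cx^{S_{Z_j}}.$$

Since $\bar x(\delta(W))=k-1+2|A|/\kappa\ge k$, we have $\bar x\in P(G,k)$.

For a vector $a$, give each arc the length

$$\ell(u,v)=a(u_4v_1)+a(u_2u_3)-a(u_1u_2)-a(u_3u_4).$$

Then

$$a(S_Z)=a(S_0)+\ell(Z),\qquad a\bar x=a(S_0)+\ell(A)/\kappa.\tag{B.1}$$

Suppose first that there is a feedback arc set of size less than $\kappa$. Order $U$ so that fewer than $\kappa$ arcs go backward. Consider the path that starts at $y$, visits the blocks $u_1u_2u_3u_4$ in this order, and ends at $z$. Together with $\Gamma$, it forms a $(k+1)$-edge connected spanning subgraph of $G$. The single nodes form an odd path configuration of this subgraph, with $p=2|U|+1$, that satisfies the hypotheses of [1].

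Lift first the missing edges $u_4v_1$ with $u$ before $v$, and then all other missing edges. During the first stage, $M$ remains the only perfect matching of the inner nodes, as one sees by matching them in path order. By Theorem 2.6(b), the lifted inequality $ax\ge p$ has $\ell=0$ on forward arcs and $\ell\le1$ on backward arcs. As $a(S_0)=p-1$, (B.1) shows that $\bar x$ violates it. This inequality belongs to all three classes in the theorem.

Conversely, let $\bar x$ violate an inequality $ax\ge\alpha$ from one of these classes. We claim that $a(S_0)\ge\alpha-1$. For a cover-cut inequality, this holds because $d_{S_0}\ge k$. A lifted odd path inequality has $2\alpha-2$ inner sets, of which at most one has $\delta(W)$ as its cut. Each of the others is left by at least $k$ edges of $S_0$. By Theorem 2.6(b), one of these edges has coefficient at least 1. Thus $a(S_0)\ge\lceil(2\alpha-3)/2\rceil=\alpha-1$.

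All sets $S_Z$ satisfy the inequality, so $S_0$ violates it and $a(S_0)=\alpha-1$. By (B.1), every directed cycle has length at least 1, and $\ell(A)<\kappa$. Since there is no negative cycle, there is an integer potential $\varphi$ such that

$$\ell'(u,v)=\ell(u,v)+\varphi(u)-\varphi(v)\ge0\qquad\text{for all }(u,v)\in A.$$

Cycle lengths are unchanged, so $\ell'(A)=\ell(A)<\kappa$. The arcs with $\ell'>0$ meet every directed cycle, and there are fewer than $\kappa$ of them. ∎
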